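\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Local and Remote LQG Controllers\\ with Limited Directed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear plant with Gaussian noise that is actuated by a local controller and a remote controller. The local controller sees the state, sends messages to the remote controller, and learns what was delivered before it acts. The control cost is a positive definite quadratic, and communication is measured by directed information. Because the sender has an actuator, it can reshape the state nonlinearly to make it cheaper to describe. We prove that this never helps on a link without packet drops: in every dimension and at every price of information, linear controllers with linear Gaussian messages are optimal. For a stabilizable plant on such a link, the rate--cost function above the minimal stabilizing rate is the value of a convex determinant maximization program. Its solution obeys the coupled Riccati equations of the packet-drop problem, with the drop probability replaced by a matrix. The formula extends to several local controllers with dynamically decoupled subsystems and independent noises. When the link also drops packets, we prove finite-horizon optimality of linear strategies below an explicit price of information, and we show that the constant in this threshold cannot be improved.
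\end{abstract}

\section{Introduction}

In many networked control systems, some actuators sit next to the sensor and the others are operated from a distance. A disturbance can then be handled in two ways. It can be suppressed on the spot, which costs control effort, or it can be reported to the distant controller, which costs communication. A basic design question is how to divide the work between the two, and what performance a given amount of communication buys.

Ouyang, Asghari and Nayyar \cite{OAN16} introduced a model of this architecture with one local and one remote controller. Their link either delivers the exact state or drops it. They proved that linear strategies are optimal and obtained the gains from two coupled Riccati recursions. Later work covers several local controllers \cite{AON19,AM20} and the infinite horizon \cite{OAN21}. In these papers a delivered packet has infinite precision. Here we keep the architecture, let the local controller design its messages, and charge for the information that they carry.

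The tradeoff between rate and cost is well understood when only the remote controller acts. Scalar plants over Gaussian channels were solved in \cite{BB89,TSM04}. Tanaka, Mohajerin Esfahani and Mitter \cite{TEM18} proved for vector plants that linear Gaussian strategies minimize the directed information, and they computed the minimum by semidefinite programming; see also \cite{FT16}. Further results treat non-Gaussian noise \cite{KH19}, side information at the controller \cite{STKH23}, packet drops \cite{KKKH19} and nonlinear plants \cite{ACK26}. The encoder in these works has no actuator.

An actuator at the encoder changes the problem. The local action alters the estimation error of the remote controller, so the source to be described is itself being designed. For example, the local controller can push the state toward a lattice and lower its entropy. This is the mechanism behind Witsenhausen's counterexample \cite{W68}, and it remains useful there when an external channel is added \cite{GS10}. It also obstructs the usual converse, which replaces a strategy by a Gaussian one with the same covariances. That replacement turns a nonlinear local action into a linear action plus fresh noise, and the fresh noise must be described too.

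We solve the problem for links without drops. Linear strategies are optimal among all measurable strategies (Theorem~\ref{thm:main}), and the average-cost tradeoff is given by one convex program whose size is that of the plant (Theorem~\ref{thm:rate}). The local gain depends on the rate, so the two cannot be designed separately. Theorem~\ref{thm:many} gives the corresponding tradeoff for the multi-controller model of \cite{AON19}. Thus packet drops alone and an information cost alone each preserve linear optimality. The two together do not. With drops, Theorem~\ref{thm:main} holds below an explicit price of information, and Theorem~\ref{thm:sharp} shows that nonlinear strategies can win arbitrarily close to that threshold.

The main step is the converse. We add a fictitious Gaussian noise to the estimation error, with covariance equal to a Lagrange multiplier of the convex program. The control effort spent on any departure from the linear law then bounds the relative entropy that this departure can create. Auxiliary Gaussian noise in a converse goes back to Ozarow \cite{O80}, and the use of multipliers to modify a noise covariance is in the spirit of channel enhancement \cite{WSS06}. Our completion of squares follows \cite{AM20}. Our program is a control-side counterpart of the filtering-side programs in \cite{TEM18,STKH23}.

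\subsection{Organization}
Section~\ref{sec:model} states the model. Section~\ref{sec:program} introduces an auxiliary program and the linear strategies associated with it. Section~\ref{sec:solution} treats their optimality over a finite horizon, and Section~\ref{sec:rate} derives the rate--cost function. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\subsection*{Notation}
We write $X_{0:t}=(X_0,\dots,X_t)$, $\vecc(x,y)=[x^\tp,y^\tp]^\tp$ and $|x|_H^2=x^\tp Hx$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. The Gaussian law is $N(\mu,\Sigma)$, relative entropy is $\KL(\cdot\|\cdot)$, and mutual information is $I(\cdot\,;\cdot)$. Information is in nats unless bits are specified. For $H\succeq0$, $H^\dagger$ is the pseudoinverse and $\det H$ is the product of the \emph{nonzero} eigenvalues, with the empty product equal to one. All random variables take values in standard Borel spaces.

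\section{System Model and Problem Formulation}\label{sec:model}

The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+B^LU^L_t+B^RU^R_t+W_t ,
\end{equation}
where $X_t\in\R^n$, $U^L_t\in\R^{n_L}$ is the action of the local controller $C^L$, and $U^R_t\in\R^{n_R}$ is the action of the remote controller $C^R$. Put $B=[B^L,B^R]$ and $U_t=\vecc(U^L_t,U^R_t)$. We assume $X_0\sim N(0,\Sigma_0)$ and $W_t\sim N(0,\Sigma_{t+1})$, with all $\Sigma_t\succ0$.

At time $t$, $C^L$ observes $X_t$ and selects a message $M_t$. The link output is $Z_t=M_t$ if $\Gamma_t=1$ and $Z_t=\emptyset$ if $\Gamma_t=0$, where $\Gamma_t=0$ with probability $p\in[0,1)$. As in \cite{OAN16}, both controllers see $Z_t$ and then act. They may share a random variable $\Omega$, and $C^L$ may also randomize privately. The initial state, the noises, the $\Gamma_t$ and the two sources of randomization are mutually independent. The common information is
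\[
\cC_t=\sigma(\Omega,Z_{0:t}),\qquad \cC_{-1}=\sigma(\Omega).
\]

A strategy $g$ specifies the message spaces and the following measurable maps. The message $M_t$ is a function of $(X_{0:t},\Omega,Z_{0:t-1})$ and the private randomness. The action $U^L_t$ is a function of the same data and $Z_t$. The action $U^R_t$ is $\cC_t$-measurable.

The stage cost is $c_t(x,u^L,u^R)=|\vecc(x,u^L,u^R)|^2_{R_t}$ with $R_t\succ0$. The information delivered at time $t$ is
\begin{equation}\label{eq:info}
I_t=I(X_{0:t};Z_t\mid\cC_{t-1}).
\end{equation}
Thus $\sum_tI_t$ is the directed information from the state to the link output, given $\Omega$.

\begin{problem}\label{prob:finite}
Given $T$ and $\lambda>0$, minimize $J_\lambda(g)=\sum_{t=0}^T\big(\ee\, c_t(X_t,U_t)+2\lambda I_t\big)$ over all strategies.
\end{problem}

\begin{problem}\label{prob:rate}
Let $p=0$, $R_t=R$ and $\Sigma_t=\Sigma$, and let $(A,B)$ be stabilizable. Find
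\[
J^*(r)=\inf\Big\{\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\ee\, c(X_t,U_t)\ :\ \limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^TI_t\le r\Big\}.
\]
\end{problem}

\begin{remark}
Since messages may be random, the case $p=0$ includes every noisy channel whose output is fed back to $C^L$ before it acts: take $M_t$ to be the channel output. Hence $J^*(r)$ is a lower bound on the cost over any memoryless channel of capacity $r$. Corollary~\ref{cor:channels} describes when it is attained.
\end{remark}

\section{Coupled Riccati Inequalities and an Auxiliary Program}\label{sec:program}

Let $P_t$, $K_t$ and $G_t\succ0$ describe the centralized regulator. They are defined by $P_{T+1}=0$ and
\begin{equation}\label{eq:central}
c_t(x,u)+|Ax+Bu|^2_{P_{t+1}}=|x|^2_{P_t}+|u-K_tx|^2_{G_t}.
\end{equation}
The loss incurred when only $C^L$ responds to $x$ is
\[
\ell_t(x,v)=|\vecc(v,0)-K_tx|^2_{G_t}\ge0 .
\]
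For $H\succeq0$, define $\cR_t(H)\succeq0$, $L_t(H)$ and $\Lambda_t(H)\succ0$ by completing the square in $v$:
\begin{equation}\label{eq:local}
\ell_t(x,v)+|Ax+B^Lv|^2_H=|x|^2_{\cR_t(H)}+|v-L_t(H)x|^2_{\Lambda_t(H)} .
\end{equation}
So $P_t+\cR_t(H)$ is the ordinary Riccati update of $P_{t+1}+H$ for the pair $(A,B^L)$, and $L_t(H)$ is the corresponding gain. The map $\Lambda_t$ is affine and monotone. The map $\cR_t$ is monotone and concave, because $|x|^2_{\cR_t(H)}$ is a minimum of nondecreasing affine functions of $H$. In this notation, the second recursion of \cite{OAN16} reads $\tilde P_{T+1}=0$ and
\begin{equation}\label{eq:oan}
\tilde P_t=P_t+\cR_t\big(p(\tilde P_{t+1}-P_{t+1})\big),\qquad
\tilde G^{LL}_t=\Lambda_t\big(p(\tilde P_{t+1}-P_{t+1})\big).
\end{equation}

Some directions of the state may be irrelevant to $C^R$. By \eqref{eq:local}, $x\in\ker\cR_t(H)$ if and only if some $v$ satisfies $\ell_t(x,v)=0$ and $Ax+B^Lv\in\ker H$. In that case $v=L_t(H)x$. Hence $\ker\cR_t(H)$ depends only on $\ker H$. Let
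\[
\cN_t=\ker\,(\cR_t\circ\dots\circ\cR_T)(0),\qquad \cN_{T+1}=\R^n,\qquad
\bS_t=\{H\succeq0:\ker H=\cN_t\}.
\]
Then $\cR_t$ maps $\bS_{t+1}$ into $\bS_t$. For $H\in\bS_{t+1}$, the matrix $A+B^LL_t(H)$ maps $\cN_t$ into $\cN_{t+1}$.

\begin{definition}
Let $H_t\in\bS_t$ be a function of $\Gamma_{0:t}$ for $t=0,\dots,T$, and let $H_{T+1}=0$. Put
\[
\bar H_{t+1}=\ee[H_{t+1}\mid\Gamma_{0:t}],\qquad \tilde H_t=\cR_t(\bar H_{t+1}),\qquad \Delta_t=\tilde H_t-H_t .
\]
The family $H=H_{0:T}$ is \emph{feasible} if $\Delta_t\succeq0$ for all $t$, with $\Delta_t=0$ when $\Gamma_t=0$. Its value is
\begin{equation}\label{eq:V}
V(H)=\sum_{t=0}^T\ee\Big[\tr\big((P_t+H_t)\Sigma_t\big)+\lambda\ln\frac{\det\tilde H_t}{\det H_t}\Big].
\end{equation}
Only link histories of positive probability are included. In particular, the $H_t$ are deterministic when $p=0$.
\end{definition}

\begin{lemma}\label{lm:program}
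$V$ attains its minimum over feasible families. If $p=0$, this minimization is a convex determinant maximization program with $O(T)$ linear matrix inequalities, each of size $O(n+n_L)$.
\end{lemma}

Each feasible family defines a linear strategy $g^H$. Write $L_t=L_t(\bar H_{t+1})$, $\Lambda_t=\Lambda_t(\bar H_{t+1})$ and $F_t=A+B^LL_t$. Both controllers maintain a common estimate $\hat X_t$, starting from $\hat X^-_0=0$:
\begin{align}
M_t&=\Delta_t^{1/2}(X_t-\hat X_t^-)+\sqrt\lambda\,N_t, \label{eq:msg}\\
\hat X_t&=\hat X^-_t+\Gamma_t\,\tilde H_t^\dagger\Delta_t^{1/2}M_t,\qquad \hat X^-_{t+1}=(A+BK_t)\hat X_t,\label{eq:est}\\
U_t&=K_t\hat X_t+\vecc\big(L_t(X_t-\hat X_t),0\big).\label{eq:act}
\end{align}
Here the $N_t\sim N(0,I)$ are independent private noises, and $\Delta_t$ in \eqref{eq:msg} is evaluated at $(\Gamma_{0:t-1},1)$.

\begin{lemma}\label{lm:linear}
$J_\lambda(g^H)\le V(H)$ for every feasible $H$.
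\end{lemma}

\section{Optimal Control Strategies}\label{sec:solution}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Suppose that $p=0$, or that
\begin{equation}\label{eq:cond}
\lambda\,B^L(\tilde G^{LL}_t)^{-1}(B^L)^\tp\preceq\Sigma_{t+1},\qquad t=0,\dots,T-1 .
\end{equation}
Let $H$ minimize $V$. Then the optimal value of Problem~\ref{prob:finite} is $V(H)$, and the linear strategy \eqref{eq:msg}--\eqref{eq:act} attains it.
\end{theorem}

The proof uses two facts about relative entropy. For a square-integrable vector $x$, a $\sigma$-field $\cC$ and a $\cC$-measurable $\Pi\succ0$, put
\[
\kappa(x\mid\cC;\Pi)=2\,\ee\,\KL\big(\mathrm{law}(x\mid\cC)\,\|\,N(0,\Pi)\big)\ge0 .
\]

\begin{lemma}\label{lm:kl}
Let all vectors below be square integrable, and let all matrices be $\cC$-measurable with finitely many values. Let $\Pi,\Pi',\Lambda\succ0$, and suppose $\kappa(x\mid\cC;\Pi)<\infty$.

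(a) If $\cC\subset\cC'$ and $x-x'$ is $\cC'$-measurable, then
\[
\kappa(x'\mid\cC';\Pi')=\kappa(x\mid\cC;\Pi)+2I(x;\cC'\mid\cC)
+\ee\Big[|x'|^2_{\Pi'^{-1}}-|x|^2_{\Pi^{-1}}+\ln\frac{\det\Pi'}{\det\Pi}\Big].
\]

(b) Suppose that, given $\cC$, $N\sim N(0,\Psi)$ is independent of $(x,v)$. If $C\Lambda^{-1}C^\tp\preceq\Psi$ and $F\Pi F^\tp+\Psi\succ0$, then
\[
\kappa(Fx+Cv+N\mid\cC;\,F\Pi F^\tp+\Psi)\le\kappa(x\mid\cC;\Pi)+\ee|v|^2_\Lambda .
\]
\end{lemma}

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:main}]
Take $\lambda=1$ and an arbitrary strategy. Let $e_t=X_t-\ee[X_t\mid\cC_t]$, and let $v_t$ be the departure of the centered local action from $L_te_t$.
\begin{itemize}
\item Completing squares gives $J_1(g)-V(H)\ge\sum_t(s_t+\ee|v_t|^2_{\Lambda_t})$. The term $s_t$ concerns only the message at time $t$, and it can be negative.
\item By Lemma~\ref{lm:kl}(a), a negative $s_t$ uses up at least $|s_t|$ of a nonnegative potential $\kappa$, which starts at zero.
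\item By Lemma~\ref{lm:kl}(b), the departure $v_t$ adds at most $\ee|v_t|^2_{\Lambda_t}$ to the potential, provided that the noise covariance dominates $B^L\Lambda_t^{-1}(B^L)^\tp$. Under \eqref{eq:cond} it does.
\item If $p=0$, we evaluate the potential at $e_t+\eta_t$, where $\eta_t$ is Gaussian with covariance equal to the multiplier of the constraint $\Delta_t\succeq0$. The required domination then reduces to $\ell_t\ge0$, whatever the actual noise covariance is.\qedhere
\end{itemize}
\end{proof}

With drops, some restriction is necessary. Call a strategy \emph{Gaussian} if $X_{0:T}$ is conditionally Gaussian given $(\Omega,\Gamma_{0:T})$. This class contains every $g^H$. It also contains all other linear strategies with Gaussian randomization and gains that depend on the link history.

\begin{theorem}\label{thm:sharp}
For every $\gamma>1$ there is an instance of Problem~\ref{prob:finite}, with $T=1$ and $p>0$, such that \eqref{eq:cond} holds with $\gamma\Sigma_{t+1}$ on the right-hand side, and the optimal value is strictly smaller than the infimum over Gaussian strategies.
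\end{theorem}

In the example, $C^L$ quantizes the state during an outage and steers it toward a codeword that it will report later. The state dimension depends on $\gamma$.

\section{The Rate--Cost Function}\label{sec:rate}

Consider Problem~\ref{prob:rate}. Let $P$ be the stabilizing solution of the centralized algebraic Riccati equation. Define $K,G,\ell,\cR,L,\Lambda$ by \eqref{eq:central} and \eqref{eq:local} with $P_t=P_{t+1}=P$. The kernels of the iterates $\cR^k(0)$ decrease and are constant for $k\ge n$. Put
\[
\cN=\ker\cR^n(0),\qquad \mathbb F=\{H\succeq0:\ \ker H=\cN,\ H\preceq\cR(H)\},\qquad
\rho(H)=\frac12\ln\frac{\det\cR(H)}{\det H},
\]
and $r_0=\inf_{H\in\mathbb F}\rho(H)$.

\begin{theorem}\label{thm:rate}
In Problem~\ref{prob:rate}, $r_0$ is finite and $J^*(r)=\infty$ for $r<r_0$. For $r>r_0$,
\begin{equation}\label{eq:ratecost}
J^*(r)=\tr(P\Sigma)+\min\big\{\tr(H\Sigma):\ H\in\mathbb F,\ \rho(H)\le r\big\}.
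\end{equation}
This program is convex and is representable by linear matrix inequalities and log-determinants. Let $H$ be a minimizer. Then $J^*(r)$ is attained by the time-invariant strategy \eqref{eq:msg}--\eqref{eq:act} with $H_t=H$ and $\tilde H_t=\cR(H)$, where $\lambda$ is a Lagrange multiplier of the constraint $2\rho(H)\le2r$.
\end{theorem}

\begin{remark}
Let $\tilde P=P+\cR(H)$ and $Q=\cR(H)^\dagger H$. Then
\[
\tilde P=P+\cR\big((\tilde P-P)Q\big),\qquad \rho(H)=-\tfrac12\textstyle\sum_i\ln q_i ,
\]
where $q_i\in(0,1]$ are the nonzero eigenvalues of $Q$. This is the steady state of \eqref{eq:oan} with the matrix $Q$ in place of $p$. A link of rate $r$ therefore acts like a packet-drop link whose drop probabilities can be chosen direction by direction, subject to $\prod_iq_i\ge e^{-2r}$. The gain $K$ is the centralized one, while the local gain $L(H)$ in general depends on $r$ and on $\Sigma$.
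\end{remark}

To pass from information to bits we use the strong functional representation lemma \cite[Theorem~1]{LE18}. It states that if $I(X;Y)$ equals $b<\infty$ bits, then there are $\Omega$ independent of $X$ and a function $f$ such that $(X,f(X,\Omega))$ has the law of $(X,Y)$, and the entropy of $f(X,\Omega)$ given $\Omega$ is at most $b+\log_2(b+1)+4$ bits.

\begin{corollary}\label{cor:channels}
In Problem~\ref{prob:rate}, let $r>r_0$.

(a) Let $b=r/\ln2$. Every prefix-free code with long-run average expected length at most $b$ bits has average cost at least $J^*(r)$. With common randomness, cost at most $J^*(r)$ is achieved with average length at most $b+\log_2(b+1)+5$. For $k$ independent copies of the plant that are controlled and encoded jointly, the rate--cost function at $kr$ is $kJ^*(r)$. The overhead per copy therefore vanishes as $k\to\infty$.

(b) Let the link be a scalar additive white Gaussian noise channel with output feedback and average signal-to-noise ratio at most $e^{2r}-1$. Suppose a minimizer in \eqref{eq:ratecost} has $\operatorname{rank}(\cR(H)-H)\le1$. Then the optimal average cost is exactly $J^*(r)$, and a linear strategy attains it. The rank condition always holds for $n=1$, and then the gains satisfy the steady state of \eqref{eq:oan} with $p=e^{-2r}$.
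\end{corollary}

Finally, consider the architecture of \cite{AON19}, with $m$ subsystems
\[
X^i_{t+1}=A^iX^i_t+B^{ii}U^i_t+B^{iR}U^R_t+W^i_t .
\]
The initial states and noises are independent, with laws $N(0,\Sigma^i)$ and $\Sigma^i\succ0$. Local controller $i$ observes $X^i_t$, has its own independent private randomness, and sends $M^i_t$ without drops. All controllers see all messages before acting. The cost is any time-invariant positive definite quadratic in all states and actions, and the whole plant is stabilizable. The rate of link $i$ is the limit superior of the time average of $I(X^i_{0:t};M^i_t\mid\cC_{t-1})$.

Let $P,K,G$ refer to the whole plant, and let $\Sigma=\diag(\Sigma^i)$. Let $\ell^i(x^i,u^i)$ be $|u-Kx|_G^2$ with all other blocks of $x$ and $u$ set to zero. Define $\mathbb F^i$, $\rho^i$ and $r_0^i$ as above from $(\ell^i,A^i,B^{ii})$.

\begin{theorem}\label{thm:many}
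If link $i$ is limited to rate $r_i>r_0^i$ for each $i$, the optimal average cost is
\[
\tr(P\Sigma)+\sum_{i=1}^m\min\big\{\tr(H\Sigma^i):\ H\in\mathbb F^i,\ \rho^i(H)\le r_i\big\}.
\]
It is attained by time-invariant linear controllers with linear Gaussian messages.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For a Gaussian plant with local and remote actuation and a link without drops, we determined the tradeoff between quadratic cost and directed information. The optimal strategies are linear, although the local controller can shape the source that it encodes. They solve the packet-drop Riccati equations with a matrix drop probability that is chosen by a convex program. With drops, the result is partial. Linear optimality holds over a finite horizon under \eqref{eq:cond}, with a program indexed by link histories, and it can fail just outside \eqref{eq:cond}. We have not determined the optimal strategies in that remaining case.

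\begin{thebibliography}{99}
\bibitem{OAN16} Y. Ouyang, S. M. Asghari, and A. Nayyar, ``Optimal local and remote controllers with unreliable communication,'' in \emph{Proc. IEEE CDC}, 2016; arXiv:1606.07215.
\bibitem{AON19} S. M. Asghari, Y. Ouyang, and A. Nayyar, ``Optimal local and remote controllers with unreliable uplink channels,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{AM20} M. Afshari and A. Mahajan, ``Optimal local and remote controllers with unreliable uplink channels: An elementary proof,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{OAN21} Y. Ouyang, S. M. Asghari, and A. Nayyar, ``Optimal infinite horizon decentralized networked controllers with unreliable communication,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021; arXiv:1806.06497.
\bibitem{BB89} R. Bansal and T. Ba\c{s}ar, ``Simultaneous design of measurement and control strategies for stochastic systems with feedback,'' \emph{Automatica}, vol. 25, 1989.
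\bibitem{TSM04} S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{TEM18} T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{FT16} R. Fox and N. Tishby, ``Minimum-information LQG control, Part II: Retentive controllers,'' in \emph{Proc. IEEE CDC}, 2016.
\bibitem{KH19} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{STKH23} O. Sabag, P. Tian, V. Kostina, and B. Hassibi, ``Reducing the LQG cost with minimal communication,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{KKKH19} A. Khina, V. Kostina, A. Khisti, and B. Hassibi, ``Tracking and control of Gauss--Markov processes over packet-drop channels with acknowledgments,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
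\bibitem{ACK26} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{W68} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{GS10} P. Grover and A. Sahai, ``Implicit and explicit communication in decentralized control,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{O80} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{WSS06} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{LE18} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
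\end{thebibliography}

\section*{Appendix}

\noindent\emph{Preliminaries.} Dividing the cost by $\lambda$, we take $\lambda=1$. Fix a feasible $H$. Since $\ell_t\ge0$, \eqref{eq:local} gives
\begin{equation}\label{eq:contr}
|F_tx+B^Lv|^2_{\bar H_{t+1}}\le|x|^2_{\tilde H_t}+|v|^2_{\Lambda_t}\qquad\text{for all }x,v .
\end{equation}
Suppose that square-integrable vectors $e_t^-,e_t,v_t$ satisfy
\begin{equation}\label{eq:err}
e_0^-=X_0,\qquad e^-_{t+1}=F_te_t+B^Lv_t+W_t,
\end{equation}
with $(W_t,\Gamma_{t+1})$ independent of $(e_t,v_t,\Gamma_{0:t})$. Then
\[
\ee|F_te_t+B^Lv_t|^2_{\bar H_{t+1}}=\ee\big[|e^-_{t+1}|^2_{H_{t+1}}-\tr(H_{t+1}\Sigma_{t+1})\big],
\qquad \ee|e_0^-|^2_{H_0}=\ee\tr(H_0\Sigma_0).
\]
Summing \eqref{eq:local} over $t$ therefore yields
\begin{equation}\label{eq:tel}
\sum_{t=0}^T\ee\,\ell_t(e_t,L_te_t+v_t)
=\sum_{t=0}^T\ee\Big[\tr(H_t\Sigma_t)+|e_t|^2_{\tilde H_t}-|e^-_t|^2_{H_t}+|v_t|^2_{\Lambda_t}\Big].
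\end{equation}
In the same way, \eqref{eq:central} gives, for every strategy of finite cost,
\begin{equation}\label{eq:squares}
\sum_{t=0}^T\ee\,c_t=\sum_{t=0}^T\Big(\tr(P_t\Sigma_t)+\ee|U_t-K_tX_t|^2_{G_t}\Big).
\end{equation}

Next we remove the kernels. Let $E_t$ have orthonormal rows that span $\cN_t^\perp$. Replace $e_t,e_t^-,W_t$ by $E_te_t,E_te_t^-,E_{t+1}W_t$. Replace $F_t,B^L$ by $E_{t+1}F_tE_t^\tp,E_{t+1}B^L$. Replace each $Y\in\{\Sigma_t,H_t,\bar H_t,\tilde H_t\}$ by $E_tYE_t^\tp$. Because $F_t\cN_t\subset\cN_{t+1}$, the relations \eqref{eq:contr} and \eqref{eq:err} keep their form. The value $V$ and the right side of \eqref{eq:tel} are unchanged, and \eqref{eq:cond} is preserved. We use these reduced variables under the old names, so that $H_t,\tilde H_t\succ0$.

For a given time and link history, we may further choose a basis in which
\begin{equation}\label{eq:diag}
\tilde H_t=I,\qquad H_t=\diag(q_i),\qquad 0<q_i\le1 .
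\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:program}]
The family with all $\Delta_t=0$ is feasible. Every term of \eqref{eq:V} is nonnegative. On a sublevel set of $V$, the $q_i$ are therefore bounded below by some $c>0$, so $c\tilde H_t\preceq H_t\preceq\tilde H_t$. By backward induction and monotonicity of $\cR_t$, all $H_t$ lie between two positive multiples of $I$. The sublevel set is thus compact, and the minimum is attained.

Let $p=0$. Restrict $x$ to $\cN_t^\perp$. The left side of \eqref{eq:local} is then a positive definite form in $(x,v)$ with matrix
\[
\Phi^\tp\,\widehat H\,\Phi,\qquad \widehat H=\diag(I,H_{t+1}),
\]
where $\Phi$ stacks a square root of the matrix of $\ell_t$ on the matrix of the dynamics. The matrix $\cR_t(H_{t+1})$ is the Schur complement of $\Lambda_t(H_{t+1})$ in $\Phi^\tp\widehat H\Phi$. Hence $H_t\preceq\cR_t(H_{t+1})$ is the linear matrix inequality $\diag(H_t,0)\preceq\Phi^\tp\widehat H\Phi$.

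Let $\Phi_\perp$ have orthonormal columns that span $\ker\Phi^\tp$. Jacobi's identity for complementary minors gives
\[
\det(\Phi^\tp\widehat H\Phi)=\det(\Phi^\tp\Phi)\,\det H_{t+1}\,\det(\Phi_\perp^\tp\widehat H^{-1}\Phi_\perp).
\]
For $Y\succ0$, the inequality $Y\preceq(\Phi_\perp^\tp\widehat H^{-1}\Phi_\perp)^{-1}$ is equivalent to $\Phi_\perp Y\Phi_\perp^\tp\preceq\widehat H$. Therefore
\begin{equation}\label{eq:maxdet}
\ln\frac{\det\cR_t(H_{t+1})}{\det H_{t+1}}
=\ln\det(\Phi^\tp\Phi)-\ln\det\Lambda_t(H_{t+1})
+\min\big\{-\ln\det Y:\ Y\succ0,\ \Phi_\perp Y\Phi_\perp^\tp\preceq\widehat H\big\}.
\end{equation}
This is convex in $H_{t+1}$. The logarithms in \eqref{eq:V} add up to a constant, plus $-\ln\det H_0$, plus the sum of \eqref{eq:maxdet} over $t<T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:linear}]
Put $e_t^-=X_t-\hat X_t^-$ and $e_t=X_t-\hat X_t$. Then \eqref{eq:err} holds with $v_t=0$, and $|U_t-K_tX_t|^2_{G_t}=\ell_t(e_t,L_te_t)$.

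Suppose $\Gamma_t=1$ and use the basis \eqref{eq:diag}. After a rotation of the message and deletion of coordinates that are pure noise, \eqref{eq:msg} and \eqref{eq:est} become
\begin{equation}\label{eq:coord}
M_{t,i}=\sqrt{1-q_i}\;e^-_{t,i}+N_{t,i},\qquad e_{t,i}=q_ie^-_{t,i}-\sqrt{1-q_i}\;N_{t,i}.
\end{equation}
Consider the relative entropy of the law of $M_t$ given $e^-_t$ with respect to $N(0,\diag(1/q_i))$, counted as zero when $\Gamma_t=0$. Its expectation $k_t$ satisfies $I_t\le k_t$, because the reference law is determined by the link history. Explicitly,
\begin{equation}\label{eq:k}
2k_t=\ee\sum_i\big[q_i(1-q_i)(e^-_{t,i})^2+q_i-1-\ln q_i\big].
\end{equation}
This formula also covers $\Gamma_t=0$, where all $q_i=1$. Given $e_t^-$ and $\Gamma_{0:t}$, the mean of $e_{t,i}^2$ is $q_i^2(e^-_{t,i})^2+1-q_i$. Hence
\begin{equation}\label{eq:gibbs}
2k_t+\ee\big[|e_t|^2_{\tilde H_t}-|e_t^-|^2_{H_t}\big]=\ee\ln\frac{\det\tilde H_t}{\det H_t}.
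\end{equation}
By \eqref{eq:tel}, \eqref{eq:squares} and \eqref{eq:gibbs}, $\sum_t(\ee c_t+2k_t)=V(H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:kl}]
(a) The chain rule gives $\kappa(x\mid\cC';\Pi)=\kappa(x\mid\cC;\Pi)+2I(x;\cC'\mid\cC)$. Change the reference law from $N(0,\Pi)$ to $N(x-x',\Pi')$. This adds twice the expected log-ratio of the two densities, which is the expectation in the statement. A translation by $x-x'$ completes the proof.

(b) Condition on $\cC$. In law, $N=CN_1+N_2$, with independent $N_1\sim N(0,\Lambda^{-1})$ and $N_2\sim N(0,\Psi-C\Lambda^{-1}C^\tp)$. By the chain rule and convexity of relative entropy,
\[
2\KL\big(\mathrm{law}(x,v+N_1)\,\|\,N(0,\Pi)\otimes N(0,\Lambda^{-1})\big)
\le2\KL\big(\mathrm{law}(x)\,\|\,N(0,\Pi)\big)+\ee|v|^2_\Lambda .
\]
Apply the kernel $(x,y)\mapsto Fx+Cy+N_2$ to both laws on the left. It maps the reference law to $N(0,F\Pi F^\tp+\Psi)$. The claim follows from data processing and averaging over $\cC$.
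\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:linear}, it suffices to prove $J_1(g)\ge V(H)$ for every $g$ with $J_1(g)<\infty$.

\emph{Step 1: Multipliers.} Define symmetric matrices $D_t$, depending on $\Gamma_{0:t}$, by
\begin{equation}\label{eq:D}
D_0=H_0^{-1}-\Sigma_0,\qquad
D_{t+1}=H_{t+1}^{-1}-\Sigma_{t+1}-F_t(\tilde H_t^{-1}-D_t)F_t^\tp .
\end{equation}
Regard the $\Delta_t$ at histories with $\Gamma_t=1$ as the free variables. They determine $H$ through the recursion $H_t=\cR_t(\bar H_{t+1})-\Delta_t$. Near the minimizer, $V$ is a smooth function of them, and the only constraints are $\Delta_t\succeq0$.

By the envelope theorem, the derivative of $\cR_t$ at $\bar H_{t+1}$ is $Y\mapsto F_t^\tp YF_t$. Perturb $H_{t+1}$ by $Y$ at one history and propagate the change backward with the earlier $\Delta$'s fixed. By induction on $t$, the first-order change in $V$, divided by the probability of that history, is
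\[
\tr\big[(\Sigma_{t+1}-H_{t+1}^{-1})Y\big]+\tr\big[(\tilde H_t^{-1}-D_t)F_t^\tp YF_t\big]=-\tr(D_{t+1}Y).
\]
The induction starts with $-\tr(D_0Y)$ at time $0$. So the gradient of $V$ with respect to $\Delta_t$ is a positive multiple of $D_t$. Minimality gives
\begin{equation}\label{eq:slack}
D_t\succeq0,\qquad \tr(D_t\Delta_t)=0\qquad\text{when }\Gamma_t=1 .
\end{equation}

\emph{Step 2: Reduction to the estimation error.} Let $\cC_t^-=\sigma(\cC_{t-1},\Gamma_t)$. In the original coordinates, put
\[
e_t^-=X_t-\ee[X_t\mid\cC_t^-],\qquad e_t=X_t-\ee[X_t\mid\cC_t],\qquad
v_t=U_t^L-\ee[U^L_t\mid\cC_t]-L_te_t .
\]
Since $U^R_t$ is $\cC_t$-measurable, \eqref{eq:err} holds. Removing the conditional mean of $U_t-K_tX_t$ gives
\[
\ee|U_t-K_tX_t|^2_{G_t}\ge\ee\,\ell_t(e_t,L_te_t+v_t).
\]
By \eqref{eq:tel} and \eqref{eq:squares},
\begin{equation}\label{eq:gap}
J_1(g)-V(H)\ge\sum_{t=0}^T\big(s_t+\ee|v_t|^2_{\Lambda_t}\big),\qquad
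s_t=2I_t+\ee\Big[|e_t|^2_{\tilde H_t}-|e^-_t|^2_{H_t}-\ln\frac{\det\tilde H_t}{\det H_t}\Big].
\end{equation}
We now pass to the reduced variables and construct numbers $a_t,b_t\ge0$ such that
\begin{equation}\label{eq:ab}
a_0=0,\qquad b_t\le a_t+s_t\quad(t\le T),\qquad a_{t+1}\le b_t+\ee|v_t|^2_{\Lambda_t}\quad(t<T).
\end{equation}
Used in order, these inequalities show that all $a_t,b_t$ are finite. Summing them shows that the right side of \eqref{eq:gap} is at least $b_T\ge0$, which proves the theorem.

\emph{Step 3: The case $p=0$.} Here all $D_t\succeq0$. Let $\eta_t\sim N(0,D_t)$ be independent of everything else, and set
\[
a_t=\kappa(e_t^-+\eta_t\mid\cC_{t-1};H_t^{-1}),\qquad
b_t=\kappa(e_t+\eta_t\mid\cC_t;\tilde H_t^{-1}).
\]
Since $\Sigma_0+D_0=H_0^{-1}$, we have $a_0=0$. By data processing, $I(e_t^-+\eta_t;\cC_t\mid\cC_{t-1})\le I_t$. Lemma~\ref{lm:kl}(a) and \eqref{eq:slack} give
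\[
b_t\le a_t+s_t+\tr(D_t\Delta_t)=a_t+s_t .
\]

Next, \eqref{eq:contr} says that $H_{t+1}^{1/2}\big[F_t\tilde H_t^{-1/2},\,B^L\Lambda_t^{-1/2}\big]$ is a contraction. So is its transpose, and therefore
\[
\Psi_t:=H_{t+1}^{-1}-F_t\tilde H_t^{-1}F_t^\tp\succeq B^L\Lambda_t^{-1}(B^L)^\tp .
\]
By \eqref{eq:D}, $\Sigma_{t+1}+D_{t+1}=F_tD_tF_t^\tp+\Psi_t$. Let $N\sim N(0,\Psi_t)$ be independent of everything else. Then $W_t+\eta_{t+1}$ and $F_t\eta_t+N$ have the same Gaussian law, and each is independent of $(\cC_t,e_t,v_t)$. Given $\cC_t$, the vector $e^-_{t+1}+\eta_{t+1}$ thus has the same law as
\[
F_t(e_t+\eta_t)+B^Lv_t+N .
\]
Lemma~\ref{lm:kl}(b) with $\Pi=\tilde H_t^{-1}$ gives the last inequality in \eqref{eq:ab}.

\emph{Step 4: The case \eqref{eq:cond}.} Put $\Pi_t^-=H_t^{-1}-D_t$ and $\Pi_t=\tilde H_t^{-1}-D_t$. By \eqref{eq:D},
\[
\Pi_0^-=\Sigma_0,\qquad \Pi^-_{t+1}=F_t\Pi_tF_t^\tp+\Sigma_{t+1}.
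\]
If $\Gamma_t=0$, then $\Pi_t=\Pi_t^-$. If $\Gamma_t=1$, use the basis \eqref{eq:diag}. By \eqref{eq:slack}, $D_t$ vanishes outside a block $D'\succeq0$ indexed by $\{i:q_i=1\}$. Hence
\begin{equation}\label{eq:blocks}
\Pi_t^-=\diag(1/q_i:q_i<1)\oplus(I-D'),\qquad \Pi_t=I\oplus(I-D').
\end{equation}
By forward induction, $\Pi^-_t,\Pi_t\succ0$. In both cases
\[
\frac{\det\Pi_t^-}{\det\Pi_t}=\frac{\det\tilde H_t}{\det H_t},\qquad
\Pi_t^{-1}-\tilde H_t=(\Pi_t^-)^{-1}-H_t=:Y_t ,
\]
and $Y_t\succeq0$ when $\Gamma_t=1$.

Set $a_t=\kappa(e_t^-\mid\cC_t^-;\Pi_t^-)$ and $b_t=\kappa(e_t\mid\cC_t;\Pi_t)$. Then $a_0=0$, and Lemma~\ref{lm:kl}(a) gives
\[
b_t\le a_t+s_t+\ee\big[|e_t|^2_{Y_t}-|e_t^-|^2_{Y_t}\big]\le a_t+s_t .
\]
The last step holds because $e_t=e_t^-$ when $\Gamma_t=0$, and conditioning reduces the mean square error when $\Gamma_t=1$.

Backward induction with \eqref{eq:oan} shows that $\tilde H_t\succeq\tilde P_t-P_t$ at every history. Indeed, if this holds at $t+1$, the branch $\Gamma_{t+1}=0$ gives $\bar H_{t+1}\succeq p(\tilde P_{t+1}-P_{t+1})$, and $\cR_t$ is monotone. The same bound on $\bar H_{t+1}$ gives $\Lambda_t\succeq\tilde G_t^{LL}$. So \eqref{eq:cond} implies $B^L\Lambda_t^{-1}(B^L)^\tp\preceq\Sigma_{t+1}$. Since $\Gamma_{t+1}$ is independent of $(e^-_{t+1},\cC_t)$, Lemma~\ref{lm:kl}(b) with $N=W_t$ gives the last inequality in \eqref{eq:ab}.
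\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $n_L=n_R=n$, $A=B^L=I$, $B^R=0$, $\lambda=1$, and
\[
c_0=|x|^2+|u^L|^2+|u^R|^2,\qquad c_1=|x|^2+|u^L|^2+|u^R-x|^2 .
\]
Then $P_1=I$, $\tilde P_1=2I$ and $\tilde G_0^{LL}=hI$, where $h=2+p$. Choose $0<p<1-1/\gamma$ and $\Sigma_1=wI$ with $hw=1/\gamma$. The relaxed form of \eqref{eq:cond} holds, and $hw<1-p$. We can therefore fix a small $\alpha>0$ such that
\[
\beta:=-hw\alpha-(1-p)\ln(1-\alpha+\alpha^2)>0,\qquad
\tau:=\frac w\alpha(1-\alpha+\alpha^2)>1 .
\]
Let $\Sigma_0=h^2\sigma I$, so that $\xi=X_0/h\sim N(0,\sigma I)$. We choose $\sigma$ and then $n$ below.

Condition on $\Gamma_0=0$. With $v=U_0^L+(1+p)\xi$, we have $X_1=\xi+v+W_0$ and
\[
|U_0^L|^2+(1+p)|X_0+U_0^L|^2=h|v|^2+\frac{1+p}{h}|X_0|^2 .
\]
Suppose $U_0^R=U_1^L=0$, and $U_1^R=0$ when $\Gamma_1=0$. Up to a constant that does not depend on the strategy, the conditional objective is then
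\begin{equation}\label{eq:branch}
h\,\ee|v|^2+(1-p)\Big(\ee\big[|X_1-U_1^R|^2\mid\Gamma_1=1\big]+2I(X_{0:1};M_1\mid\Omega)\Big).
\end{equation}
For an arbitrary strategy, the same expression is a lower bound once $v$ is centered given $\Omega$.

\emph{Gaussian strategies.} Fix $\Omega$, and let $y_i^2+w$, with $y_i\ge0$, be the eigenvalues of the covariance of $X_1$. In an orthonormal eigenbasis, $\xi_i+v_i$ has variance $y_i^2$, so $\ee v_i^2\ge(y_i-\sqrt\sigma)^2$. By the Gaussian rate-distortion formula, the parenthesis in \eqref{eq:branch} is at least $\sum_i\phi(y_i^2+w)$, where $\phi(z)=z$ for $z\le1$ and $\phi(z)=1+\ln z$ for $z>1$. Hence \eqref{eq:branch}, divided by $n$, is at least
\[
\min_{y\ge0}\big\{h(y-\sqrt\sigma)^2+(1-p)\phi(y^2+w)\big\}.
\]
Comparison with $y=\sqrt\sigma$ shows that a minimizer has $(y-\sqrt\sigma)^2=O(\ln\sigma)$, so $y^2/\sigma\to1$ as $\sigma\to\infty$. Fix $\sigma>w/\alpha$ so large that the minimum is at least $(1-p)(1+\ln\sigma)-\beta/3$.

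\emph{A nonlinear strategy.} Take $\hat\xi$ jointly Gaussian with $\xi$, such that $\xi-\hat\xi\sim N(0,(w/\alpha)I)$ is independent of $\hat\xi$. By \cite{LE18}, we can realize $\hat\xi$ as a function of $(\xi,\Omega)$ whose entropy given $\Omega$ is at most $\frac n2\ln(\sigma\alpha/w)+O(\ln n)$. Let $v=-\alpha(\xi-\hat\xi)$. Then $\zeta=X_1-\hat\xi\sim N(0,\tau I)$.

Pass $\zeta$ through the Gaussian test channel with distortion $1$ per coordinate, using private noise. Its output $\hat\zeta$ has $I(\zeta;\hat\zeta)=\frac n2\ln\tau$. Send $M_1=(\hat\xi,\hat\zeta)$, and let $U_1^R=\hat\xi+\hat\zeta$ on delivery. The information in \eqref{eq:branch} is at most the entropy of $\hat\xi$ given $\Omega$, plus $I(\zeta;\hat\zeta)$. So \eqref{eq:branch}, divided by $n$, is at most
\[
hw\alpha+(1-p)\Big(1+\ln\frac{\sigma\alpha}{w}+\ln\tau\Big)+O\Big(\frac{\ln n}n\Big)
=(1-p)(1+\ln\sigma)-\beta+O\Big(\frac{\ln n}n\Big).
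\]
For large $n$, switching to this strategy on the event $\Gamma_0=0$ improves every Gaussian strategy by at least $pn\beta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $\cN=\R^n$, then $H=0$, nothing is sent, and only the stationary form of \eqref{eq:squares} is needed in the arguments below. Assume $\cN\ne\R^n$ and work in the reduced coordinates.

\emph{The program.} Convexity and the representation follow as in \eqref{eq:maxdet}. The matrices $Y_k=\cR^k(0)$ increase, and $Y_n\succ0$. Let $H^\circ$ be the average of $Y_0,\dots,Y_n$. Then $H^\circ\succ0$, and by concavity
\[
\cR(H^\circ)-H^\circ\succeq Y_{n+1}/(n+1)\succ0 .
\]
Hence $r_0<\infty$. For $r>r_0$, mixing a small amount of $H^\circ$ into a point with $\rho<r$ gives a Slater point.

Concavity also gives $\cR(cH)\succeq c\,\cR(H)$ for $0\le c\le1$. If $H\in\mathbb F$ and $\rho(H)\le r$, then $H\succeq e^{-2r}\cR(H)$, and iteration gives $H\succeq e^{-2rn}Y_n$. Since $\Sigma\succ0$, the subsets of $\mathbb F$ defined by upper bounds on $\tr(H\Sigma)$ and $\rho(H)$ are compact. So a minimizer $H$ and a multiplier $\lambda\ge0$ exist.

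If $\lambda$ were zero, $H$ would minimize $\tr(H\Sigma)$ over $\mathbb F$. This is impossible because $H/2\in\mathbb F$. Thus $\lambda>0$ and $\rho(H)=r$. Rescale so that $\lambda=1$, and write $\tilde H=\cR(H)$ and $F=A+B^LL(H)$. The Karush--Kuhn--Tucker conditions give $D\succeq0$ with
\begin{equation}\label{eq:kkt}
D=H^{-1}-\Sigma-F(\tilde H^{-1}-D)F^\tp,\qquad \tr\big(D(\tilde H-H)\big)=0 .
\end{equation}

\emph{Converse.} Take a strategy with finite average cost and finite rate. Steps 2 and 3 of the proof of Theorem~\ref{thm:main} apply with these constant matrices, with two changes. First, $a_0$ is now a finite constant that does not depend on $T$. Second, the right sides of \eqref{eq:tel} and \eqref{eq:squares} acquire the terms $\tr(H\Sigma)-\ee|e^-_{T+1}|^2_H$ and $\tr(P\Sigma)-\ee|X_{T+1}|^2_P$. Since $\ee|e^-_{T+1}|^2_H\le\ee|X_{T+1}|^2_H$, we obtain
\begin{equation}\label{eq:avg}
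\sum_{t=0}^T(\ee c_t+2I_t)\ge(T+1)\big[\tr((P+H)\Sigma)+2\rho(H)\big]-a_0-\ee|X_{T+1}|^2_{P+H}.
\end{equation}
Because $R\succ0$ and the average cost is finite, $\ee|X_{T+1}|^2$ is bounded along a subsequence. If the rate is at most $r=\rho(H)$, the average cost is therefore at least $\tr((P+H)\Sigma)$.

Now let $r<r_0$. For each $\lambda>0$, the function $\tr(H\Sigma)+2\lambda\rho(H)$ has a minimizer over $\mathbb F$, and it satisfies \eqref{eq:kkt} after rescaling. By \eqref{eq:avg}, any strategy of rate at most $r$ has average cost at least $2\lambda(r_0-r)$. Letting $\lambda\to\infty$ gives $J^*(r)=\infty$.

\emph{Achievability.} Use the basis \eqref{eq:diag}, and let $Q=\diag(q_i)$. By \eqref{eq:coord}, the second moment $S_t$ of $e_t^-$ obeys
\[
S_{t+1}=F(QS_tQ+I-Q)F^\tp+\Sigma .
\]
By \eqref{eq:kkt} and the block form \eqref{eq:blocks}, $S=H^{-1}-D$ is a fixed point. By \eqref{eq:contr}, $|FQx|_H\le|Qx|_{\tilde H}\le|x|_H$, so the spectral radius of $FQ$ is at most one. If $z$ were a left eigenvector for an eigenvalue of modulus one, the fixed point equation would give $z^*\Sigma z\le0$, which is impossible. Thus $FQ$ is stable and $S_t\to S$.

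In particular, $\ee(e^-_{t,i})^2\to1/q_i$ whenever $q_i<1$. By \eqref{eq:k}, $k_t\to\rho(H)=r$, so the rate constraint is met. Finally, \eqref{eq:gibbs} and the stationary forms of \eqref{eq:tel} and \eqref{eq:squares} give
\[
\sum_{t=0}^T(\ee c_t+2k_t)\le(T+1)\big[\tr((P+H)\Sigma)+2r\big]+\tr((P+H)\Sigma).
\]
The average cost is therefore at most $\tr((P+H)\Sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:channels}]
(a) For a prefix-free code, $I_t$ is at most the entropy of $M_t$ given $\cC_{t-1}$, which is at most $\ln2$ times the expected length. This gives the lower bound.

For the upper bound, take the optimal linear strategy. At each time, apply \cite{LE18} to $(e_t^-,M_t)$ with fresh common randomness. The joint law of states and actions is unchanged, and $I(e_t^-;M_t)\le k_t$ with $\limsup_t k_t\le r$. A Shannon code, chosen conditionally on the common randomness, adds at most one bit to the entropy bound.

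For $k$ copies, the block diagonal repetitions of $H$ and $D$ satisfy \eqref{eq:kkt} with the same $\lambda$. They therefore solve the convex program at rate $kr$.

(b) The average of $I_t$ is asymptotically at most the channel capacity $r$, which gives the lower bound. If the rank is zero, nothing needs to be sent. If it is one, a single $q_i=q=e^{-2r}$ is less than one. Then \eqref{eq:coord} is one use of the channel, with signal-to-noise ratio
\[
(1-q)\,\ee(e^-_{t,i})^2\to(1-q)/q=e^{2r}-1 .
\]
For $n=1$ we have $H=e^{-2r}\cR(H)$, which is the steady state of \eqref{eq:oan} with $p=e^{-2r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $\omega^i$ collect the initial state, the noises and the private randomness of subsystem $i$. The message $M_t^i$ is a function of $\omega^i$ and the common information $\cC_{t-1}$. If the $\omega^i$ are independent given $\cC_{t-1}$, they remain independent after conditioning on these separate functions. By induction they are independent given $\cC_t$ for every $t$, as in \cite{AON19,AM20}.

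Hence the pairs $e_t^i=X^i_t-\ee[X^i_t\mid\cC_t]$ and $u_t^i=U^i_t-\ee[U^i_t\mid\cC_t]$ are conditionally centered and conditionally independent across $i$. It follows that
\[
\ee|U_t-KX_t|_G^2\ge\sum_i\ee\,\ell^i(e^i_t,u^i_t),\qquad
I(X^i_t;\cC_t\mid\cC_{t-1})=I(X^i_t;M^i_t\mid\cC_{t-1}).
\]
Each subsystem has its own error recursion \eqref{eq:err}. The proof of Theorem~\ref{thm:rate} uses only that $\ell$ is a nonnegative quadratic form that is positive definite in the action. It therefore applies to each $\ell^i$, with its own multiplier $\lambda_i$. Adding the resulting bounds before dividing by $T+1$ gives the converse.

For achievability, let local controller $i$ use \eqref{eq:msg} with its own minimizer $H^i$ and multiplier $\lambda_i$. Update each block of $\hat X_t$ as in \eqref{eq:est}, and predict with the centralized matrix $A+BK$. Apply $U_t=K\hat X_t$, with $L^i(H^i)(X^i_t-\hat X^i_t)$ added to the action of local controller $i$. The errors of different subsystems are independent and have mean zero, so the cross terms in $\ee|U_t-KX_t|^2_G$ vanish. The achievability part of Theorem~\ref{thm:rate} then gives the stated rates and cost.
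\end{proof}

\end{document}
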